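# The detectability limit of time-varying networks with unobserved edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind community detection seeks to partition a network from signals on its nodes, without access to any edge. We study the case in which every signal lives on a fresh draw from a sparse stochastic blockmodel with two equal groups. The signal may come from any local dynamics, linear or not, and is read through noisy sensors. We determine the exact number of signals per node at which the groups become detectable, together with the limiting mutual information. Both depend only on the eigenvalues of one operator, which is given by an explicit formula on a random tree. Unless an eigenvalue is strongly negative, the limit is attained by a kernel spectral algorithm that knows nothing about the dynamics. The sample covariance can miss the limit by an arbitrarily large factor.

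**Index Terms:** graph signal processing, blind community detection, stochastic blockmodel, detectability limit, spectral methods

## 1. Introduction

When a network is observed, the limits of community detection are known precisely. In the sparse stochastic blockmodel (SBM) with two equal groups and edge probabilities $a/n$ and $b/n$, one can beat a random guess if and only if $(a-b)^2>2(a+b)$ [1–3]. In many systems, however, only the states of the nodes can be measured. Methods for this blind setting exist for filtered signals [4, 5], time series [6, 7] and gossip dynamics [8]. Lower bounds are known for related tasks, such as exact recovery in a mean-field Ising model [9] and recovery of a fixed graph from voter trajectories [10].

Schaub, Segarra and Wai [11] introduced a time-varying model in which each signal is white noise filtered on an independent draw of the SBM. They showed that clustering the sample covariance is consistent under an eigenvalue condition. They also observed that this can succeed below the detectability limit of a single observed graph, and left open the sample complexity and the treatment of wider classes of filters. Roddenberry et al. [12] then gave a sufficient sample size for exact recovery, which is at least of order $n^2$ for sparse graphs. To our knowledge, no sharp detectability limit is known for this model, even for one linear filter. We therefore ask:

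*How many snapshots of a dynamics does any method need to detect the communities, and which method needs no more?*

**Contributions and outline.** We answer the first question for every local dynamics observed with noise. To the dynamics we attach an operator $K$, with eigenvalues $\theta_k$, which records how functions of two readings correlate within and across groups. These eigenvalues determine the mutual information and the detectability limit (Theorem 1). If all $\theta_k\ge-1/2$, the limit for $m$ snapshots of $n$ nodes is

$$\frac mn\sum_k\theta_k^2=1 .$$

Above this line a polynomial-time spectral algorithm succeeds, whatever the eigenvalues are (Theorem 2). The sample covariance, in contrast, sees a single diagonal entry of $K$.

The main step is an entropic central limit theorem. It shows that all the information in a snapshot, after averaging over the hidden graph, lies in sums of single-node features. Its proof starts from the permanent method of Han and Niles-Weed [13], which bounds divergences of permutation mixtures; here we need their exact limit. We then use a Lindeberg replacement, as in [14], and the formula of Barbier et al. [15]. Entrywise transformations that improve on PCA appear in [16], and our eigenvalue weights are adapted from [17].

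Section 2 sets up the problem. Section 3 contains the algorithm and the proofs, Section 4 works out examples, and Section 5 discusses what remains open.

## 2. Problem Formulation

**Stochastic blockmodel.** There are $n=2N$ nodes. The labels $\sigma\in\{\pm1\}^n$ are uniform among the *balanced* vectors, those with $\sum_i\sigma_i=0$. Given $\sigma$, nodes $i$ and $j$ are joined independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. The constants $a,b\ge0$ are fixed, and we set $d=(a+b)/2>0$ and $\beta=(a-b)/2$.

**Local dynamics.** The nodes carry i.i.d. marks $w_i$, which hold the initial conditions and any randomness used later. A *local dynamics* of radius $R\ge1$ gives node $i$ a state $x_i$ that is a measurable function of the marked subgraph induced by the nodes within distance $R$ of $i$, rooted at $i$. The function does not depend on $n$, on $\sigma$ or on the names of the nodes. Every polynomial graph filter is of this form. So is any fixed number of rounds of a voter, majority or epidemic process.

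**Observation model.** Given the states, the readings $y_i\in\mathbb R^p$ are independent with laws $\nu_{x_i}$. We call the sensors *noisy* if these laws are mutually absolutely continuous and, for some $D<\infty$,

$$\int(d\nu_x/d\nu_{x'})^2\,d\nu_{x'}\le D\qquad\text{for all states }x,x'. \tag{N}$$

This holds for bounded states with additive Gaussian noise of any positive variance. It also holds for finitely many states, each replaced by a uniform symbol with some positive probability.

We observe snapshots $Y=(y^{(1)},\dots,y^{(m)})$, each generated with its own graph, marks and noise, and we let $m/n\to\alpha\in(0,\infty)$.

> **Problem 1 (weak recovery).** From $Y$ alone, produce $\hat\sigma\in\{\pm1\}^n$ such that $\liminf_n\mathbb E|\langle\hat\sigma,\sigma\rangle|/n>0$.

One may think of opinions on $m$ issues, each of which spreads through different contacts in the same society.

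**Trees and features.** Let $\mathcal T_r$ be a path $0,\dots,r$ with an independent Poisson$(d)$ Galton–Watson tree grown from each of its nodes. We write $\mathbb E_r$ for the expectation when the dynamics runs on $\mathcal T_r$, and $\mu$ for the law of $y_0$ on $\mathcal T_0$.

We use the standard exploration coupling. Fixed-radius neighborhoods of a fixed number of nodes are within $O(1/n)$, in total variation, of those in independent copies of $\mathcal T_0$, and their sizes have bounded moments. On the tree, the labels form a Markov chain with correlation $\beta/d$ along each edge.

Let $\mathcal F$ be the space of mean-zero functions in $L^2(\mu)$. Let $\mathcal P_j$ be the partition of $\mathbb R^p$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^p$ and one remaining cell. Let $\mathcal F_j\subset\mathcal F$ consist of the functions constant on these cells, and let $\Pi_j$ be the projection onto $\mathcal F_j$. For $\tau\in\mathbb R^n$ put

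$$Z_\tau(f)=n^{-1/2}\sum_i\tau_if(y_i),\qquad \rho(\tau)=\langle\tau,\sigma\rangle/n .$$

The law of one snapshot given $\sigma$ is $P_\sigma$, and $\bar P=\mathbb E_\sigma P_\sigma$. The law $P_\sigma$ is invariant under permutations within the groups and under swapping the groups. Throughout, $\zeta$ is a standard normal variable, and $C,c>0$ are constants independent of $n$.

## 3. Algorithm and Theoretical Analysis

Algorithm 1 replaces the product $y_iy_j$ in the sample covariance by a kernel, which it selects on held-out data. We fix, in order of description length, a list $\kappa_1,\kappa_2,\dots$ of all symmetric rational-valued kernels that are constant on products of cells of some $\mathcal P_j$. We likewise fix a list $A_1,A_2,\dots$ of all finite unions of cells.

> **Algorithm 1. Kernel spectral partitioning.**
> 1. **Input:** the snapshots. Set $\lceil\sqrt n\rceil$ of them aside.
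> 2. For $1\le s\le\log n$, use the others to form $[M_s]_{ii'}=n^{-1}\sum_\ell\kappa_s(y_i^{(\ell)},y_{i'}^{(\ell)})$. Let $v_s$ be a unit top eigenvector of $M_s$ compressed to $\mathbf 1^\perp$. Let $v_0=(1,-1,0,\dots,0)/\sqrt2$.
> 3. For $1\le u\le\log n$, let $\widehat T_u(v)$ be the held-out average of $\big(\sum_iv_i1_{A_u}(y_i)\big)^2$. Choose the $v=v_s$ that maximizes $\max_u|\widehat T_u(v_s)-\widehat T_u(v_0)|$.
> 4. **Output:** $\hat\sigma_i=\operatorname{sign}(\sqrt n\,v_i-\zeta)$, with one draw of $\zeta$ shared by all nodes.

The analysis has four steps. We find the fluctuations of one snapshot (Proposition 1) and show that they hold all of its information (Proposition 2). We then derive the detectability limit (Theorem 1) and analyze the algorithm (Theorem 2).

**Proposition 1.** *The following hold under $P_\sigma$, with or without* (N).

*(a) Let $F_+,F_-$ take values in the unit ball of a separable Hilbert space. Put $\xi_i=F_{\sigma_i}(x_i,y_i)-\mathbb EF_{\sigma_i}(x_i,y_i)$ and $W=n^{-1/2}\sum_i\xi_i$. Then $\mathbb E\|W\|^4\le C$ and $\mathbb E\|W\|^2\le C\max_i(\mathbb E\|\xi_i\|^2)^{1/2}$.*

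*(b) For bounded $f,g\in\mathcal F$, the pair $(Z_{\mathbf 1}(g),Z_\sigma(f))$ converges to independent centered Gaussians, with variances $\mathsf v_0(g)$ and $\mathsf v(f)$.*

*(c) With $\tilde f=f-\mathbb E_Rf(y_0)$,*

$$\mathsf v(f)=\sum_{r=0}^{2R}\beta^r\,\mathbb E_r[\tilde f(y_0)\tilde f(y_r)]-(1-\beta)\Big(\sum_{r=0}^{R-1}\beta^r\,\mathbb E_r\tilde f(y_0)\Big)^2. \tag{1}$$

**Proof.** We use a Stein coupling [18]. Treat the sensor noise as part of the marks, and let $G'$ be an independent copy of the marked graph $G$. Let $S_i$ be the set of nodes within distance $R$ of $i$ in $G$. Form $G_i$ by taking from $G'$ the marks in $S_i$ and all node pairs that meet $S_i$, and everything else from $G$.

The event $\{S_i=S\}$, and the value of $(x_i,y_i)$ on it, depend only on variables that are replaced. Hence $G_i$ has the law of $G$ and is independent of $(S_i,x_i,y_i)$.

Let $W_i$ be $W$ computed on $G_i$, and let $\Delta_i=\sqrt n(W-W_i)$. Only nodes within distance $2R$ of $i$ in $G\cup G'$ contribute to $\Delta_i$, so its moments are bounded. By independence,

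$$\mathbb E\langle W,\varphi(W)\rangle=n^{-1/2}\sum_i\mathbb E\langle\xi_i,\varphi(W)-\varphi(W_i)\rangle. \tag{2}$$

(a) The choice $\varphi(W)=W$ gives the second bound. The choice $\varphi(W)=\|W\|^2W$ gives

$$\mathbb E\|W\|^4\le\frac Cn\sum_i\mathbb E\big[\|\Delta_i\|(\|W\|^2+\|W_i\|^2)\big]\le C(\mathbb E\|W\|^4)^{1/2}.$$

(b) Let the $\xi_i$ be scalar. Up to a convergent centering constant, $\xi_i\Delta_i$ is a function of the radius-$3R$ neighborhood of $i$ in the labeled two-layer graph $(G,G')$. Two such neighborhoods converge to independent trees, so $n^{-1}\sum_i\xi_i\Delta_i$ converges in $L^2$ to a constant $\mathsf v$.

Taylor expansion in (2) now shows that the characteristic function of $W$ satisfies $\chi'(t)=-\mathsf vt\chi(t)+o(1)$, locally uniformly in $t$. Thus $W\to\mathcal N(0,\mathsf v)$. This covers all linear combinations of $Z_{\mathbf 1}(g)$ and $Z_\sigma(f)$, whose means are $O(n^{-1/2})$. Swapping the groups shows that these two variables are uncorrelated.

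(c) Since $\sigma$ is balanced, we may replace $f$ by $\tilde f$. Put $u_r=\mathbb E_r\tilde f(y_0)$, which vanishes for $r\ge R$. Let $\Sigma$, $\Sigma_i$ and $\Sigma^\circ$ be the sum $\sum_j\sigma_j\tilde f(y_j)$ computed on $G$, on $G_i$, and on $G$ with $S_i$ deleted. Since $\mathbb E\Sigma_i=0$,

$$\mathbb EZ_\sigma(f)^2=\mathbb E[\sigma_i\tilde f(y_i)(\Sigma-\Sigma^\circ)]-\mathbb E[\sigma_i\tilde f(y_i)(\Sigma_i-\Sigma^\circ)].$$

On the limiting tree, an expected sum over the nodes $j$ at distance $r$, weighted by $\sigma_i\sigma_j$, equals $\beta^r$ times the corresponding expectation on $\mathcal T_r$. In the first term only $r\le2R$ matters. The readings in $\Sigma^\circ$ have $r>R$ and are independent of $y_0$ on $\mathcal T_r$, so they contribute multiples of $u_r=0$. This gives the first sum in (1).

In the second term, the nodes of $S_i$ are reinserted with fresh, asymptotically disjoint neighborhoods. Inserting node $j$ changes the expected sum by $\sigma_j$ times

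$$\sum_{r=0}^R\beta^ru_r-\sum_{r=1}^R\beta^ru_{r-1}=(1-\beta)\sum_{r<R}\beta^ru_r .$$

Finally, $\mathbb E[\sigma_i\tilde f(y_i)\sum_{j\in S_i}\sigma_j]\to\sum_{r<R}\beta^ru_r$. ∎

Define symmetric operators $K_j$ and $K_j^0$ on $\mathcal F_j$ by

$$\langle f,K_jf\rangle=\mathsf v(f)-\|f\|^2,\qquad\langle f,K^0_jf\rangle=\mathsf v_0(f)-\|f\|^2 .$$

Each is a compression of the next, so the limit

$$\Theta=\lim_j\|K_j\|_{\rm HS}^2\in[0,\infty]$$

exists. For fixed $j$, let $(f_k)$ be an orthonormal eigenbasis of $K_j$, with eigenvalues $\vartheta_k\ge-1$.

**Corollary 1.** *Take a fixed number of vectors $\tau^s$ with bounded entries and zero sum. Under $P_\sigma$, the variables $Z_{\tau^s}(f_k)$ are asymptotically jointly Gaussian and centered, with covariance*

$$\delta_{kk'}\big(\langle\tau^s,\tau^{s'}\rangle/n+\vartheta_k\,\rho(\tau^s)\rho(\tau^{s'})\big).$$

*For each bounded continuous test function, the error tends to zero uniformly in the $\tau^s$.*

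**Proof.** It suffices to treat sequences along which the normalized inner products converge. Write $\tau=\rho(\tau)\sigma+\tau_\perp$, where $\tau_\perp$ sums to zero on each group. Condition on the multiset of readings in each group. This fixes $Z_\sigma(f_k)$ and leaves a uniform permutation within each group. The empirical covariance of $(f_k)$ in each group tends to the identity in probability.

By the combinatorial central limit theorem [19], the $Z_{\tau^s_\perp}(f_k)$ are conditionally asymptotically Gaussian, with covariance $\delta_{kk'}\langle\tau_\perp^s,\tau_\perp^{s'}\rangle/n$. Combine this with Proposition 1(b). ∎

Convergence in law does not exclude information hidden in finer features of a snapshot. To exclude it, we use a variant of the permanent bound in [13]. For $u_1,\dots,u_N\in\mathcal F$, define

$$\Lambda[u](y)=\frac1{N!}\sum_\pi\prod_{i=1}^N\big(1+u_{\pi(i)}(y_i)\big),\qquad\bar u=\frac1N\sum_iu_i,\qquad S[u]=\frac1N\sum_iu_i\otimes u_i ,$$

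where $\pi$ runs over all permutations.

**Lemma 1.** *If $\|S[u]\|\le1-\gamma$ with $\gamma>0$, then $\log\|\Lambda[u]\|^2_{L^2(\mu^N)}\le(\operatorname{tr}S[u]+N\|\bar u\|^2)/\gamma$.*

**Proof.** Let $p_i=1+u_i$, and let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $N^{-1}\sum_ip_i\otimes p_i$. Let $g$ be a standard complex Gaussian vector in the span of the $p_i$, and let $E_j$ be independent standard exponentials. Wick's formula and the AM–GM inequality give

$$N!\,\|\Lambda[u]\|^2=\operatorname{perm}(\langle p_i,p_j\rangle)=\mathbb E\prod_i|\langle p_i,g\rangle|^2\le\mathbb E\Big(\sum_j\lambda_jE_j\Big)^N=N!\sum_{k_0+k_1+\dots=N}\ \prod_j\lambda_j^{k_j}.$$

On $\mathbb R1\oplus\mathcal F$, the operator has diagonal blocks $1$ and $S[u]$ and off-diagonal block $\bar u$. Hence $1\le\lambda_0\le1+\|\bar u\|^2/\gamma$. By interlacing, the other eigenvalues are at most $1-\gamma$ and sum to at most $\operatorname{tr}S[u]$. The last sum above is therefore at most $\lambda_0^N\prod_{j\ge1}(1-\lambda_j)^{-1}$, and $-\log(1-\lambda_j)\le\lambda_j/\gamma$. ∎

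**Proposition 2.** *Assume* (N). *Then $K_j$ converges in Hilbert–Schmidt norm to an operator $K$ on $\mathcal F$, with $\langle f,Kf\rangle=\mathsf v(f)-\|f\|^2$ for all bounded $f$. Its eigenvalues satisfy $\theta_k>-1$ and $\sum_k\theta_k^2=\Theta<\infty$. Moreover,*

$$\lim_nI(\sigma;y^{(1)})=\tfrac12\sum_k\big[\theta_k-\log(1+\theta_k)\big].$$

**Proof.** *Step 1: the divergence is bounded.* Let $p_x=d\nu_x/d\mu$ and $\psi_x=p_x-1\in\mathcal F$. Condition (N) and Jensen's inequality give $\|p_x\|^2\le D$. Hölder's inequality gives $\langle p_x,p_{x'}\rangle\ge(\int\sqrt{p_xp_{x'}}\,d\mu)^2\ge1/D$.

Consider the family $\psi=(\psi_{x_i})$ of one group. The matrix with entries $(\langle p_{x_i},p_{x_j}\rangle-1/D)/N$ is entrywise nonnegative, and its row sums are at most $1-1/D+\sqrt D\|\bar\psi\|$. It also dominates $(\langle\psi_{x_i},\psi_{x_j}\rangle/N)$ in the semidefinite order. Thus

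$$\|S[\psi]\|\le1-\frac1{2D}\qquad\text{whenever }\|\bar\psi\|\le\tfrac12D^{-3/2}. \tag{3}$$

In that case we apply Lemma 1, and otherwise we use $\|\Lambda[\psi]\|^2\le D^N$. Either way, $\log\|\Lambda[\psi]\|^2\le C(1+N\|\bar\psi\|^2)$.

Let $\psi^+,\psi^-$ be the families of the two groups, and let $V=N\|\bar\psi^+\|^2+N\|\bar\psi^-\|^2$. Since $\psi_{x_0}$ has mean zero on $\mathcal T_0$, Proposition 1(a) gives $\mathbb EV^2\le C$. Given the two multisets of states, the snapshot has density $\Lambda[\psi^+]\otimes\Lambda[\psi^-]$ with respect to $\mu^n$. By Jensen's inequality, its divergence from $\mu^n$ is at most $C(1+V)$. Convexity yields $\mathrm{KL}(P_\sigma\|\mu^n)\le C$.

*Step 2: lower bounds.* Let $Z$ collect all $Z_{\mathbf 1}(f_k)$ and $Z_\sigma(f_k)$. Its law tends to the standard Gaussian $\gamma$ under $\mu^n$, and to $\gamma_j=\mathcal N(0,I+K_j^0\oplus K_j)$ under $P_\sigma$. Put $J(A)=\frac12\operatorname{tr}(A-\log(I+A))$. Data processing and lower semicontinuity give

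$$\mathrm{KL}(\gamma_j\|\gamma)=J(K_j^0)+J(K_j)\le C\qquad\text{for all }j.$$

The eigenvalues of these operators thus stay in a compact subset of $(-1,\infty)$, with a bounded sum of squares. Being nested compressions, the operators converge in Hilbert–Schmidt norm to limits $K^0$ and $K$. The eigenvalues then converge in $\ell^2$, so $J$ converges too.

For bounded $f$, Proposition 1(a) gives $\mathsf v(f-\Pi_jf)\to0$. As $\sqrt{\mathsf v}$ is a seminorm, the formula for $\langle f,Kf\rangle$ follows.

Under $\bar P$, the $Z_{\mathbf 1}(f_k)$ have the same law as under $P_\sigma$, while the $Z_\sigma(f_k)$ are asymptotically standard by Corollary 1. The same two principles give

$$\liminf\mathrm{KL}(\bar P\|\mu^n)\ge J(K^0),\qquad\liminf\mathrm{KL}(P_\sigma\|\bar P)\ge J(K).$$

Now $I(\sigma;y^{(1)})=\mathrm{KL}(P_\sigma\|\bar P)=\mathrm{KL}(P_\sigma\|\mu^n)-\mathrm{KL}(\bar P\|\mu^n)$. It therefore remains to prove

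$$\limsup\mathrm{KL}(P_\sigma\|\mu^n)\le J(K^0)+J(K). \tag{4}$$

*Step 3: reduction to finitely many statistics.* Fix $\varepsilon,\delta\in(0,1/2)$. Put $\phi_x=(I-\Pi_j)\psi_x$ and

$$V_j=N\|\bar\phi^+\|^2+N\|\bar\phi^-\|^2+N^{-1}\sum_i\|\phi_{x_i}\|^2 .$$

By Proposition 1(a) and dominated convergence, $\lim_j\limsup_n\mathbb EV_j=0$. Choose $B$ with $\mathbb P(V>B)\le\varepsilon/2$. For any $\eta>0$ we can then choose $j$ so that, for large $n$, the event $E=\{V\le B,\ V_j\le\eta^2\}$ has probability at least $1-\varepsilon$.

The event $E$ depends only on the two multisets of states. So the law $P^E$ of the snapshot given $E$ has density $L=\mathbb E[\Lambda[\psi^+]\otimes\Lambda[\psi^-]\mid E]$. By Step 1, convexity and Cauchy–Schwarz,

$$\mathrm{KL}(P_\sigma\|\mu^n)\le\mathrm{KL}(P^E\|\mu^n)+C\sqrt\varepsilon. \tag{5}$$

We now inflate the parts of $L$ that we want to discard, and check that its norm stays bounded. Choose $s>1$ and $c>0$ with $s(1-1/(2D))^{1/2}+c<1$. For $\eta<c$, let $O$ act as $s$ on $\mathcal F_j$, as $c/\eta$ on the complement of $\mathcal F_j$ in $\mathcal F$, and as the identity on constants. On $E$, for large $n$, (3) gives

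$$\|S[O\psi^\pm]\|^{1/2}\le s\big(1-\tfrac1{2D}\big)^{1/2}+c,\qquad\operatorname{tr}S[O\psi^\pm]\le s^2D+c^2,\qquad N\|O\bar\psi^\pm\|^2\le s^2B+c^2 .$$

Lemma 1 does not require $1+u_i\ge0$. It therefore yields $\|O^{\otimes n}L\|\le C_B$, where $C_B$ depends on neither $\eta$ nor $j$.

Decompose $L^2(\mu^n)$ orthogonally by the three subspaces in each coordinate. A component with $t$ factors in $\mathcal F_j$ and $t'$ factors in its complement is multiplied by $s^t(c/\eta)^{t'}$. Let $g_n$ be the projection of $L$ onto the components with $t\le T$ and $t'=0$. Then

$$\|L-g_n\|\le C_B\max(s^{-T},\eta/c).$$

We choose $T$ and $\eta$ so that this is at most $\delta$, and then choose $j$ as above.

*Step 4: passage to the limit.* The function $g_n$ is symmetric within each group and has degree at most $T$ in the cell indicators. It is thus a polynomial of degree at most $T$ in the cell counts, and hence in $Z$. Under $\mu^n$, all moments of $Z$ converge to those of $\gamma$, so the Gram matrix of the monomials has a nonsingular limit. The coefficients of $g_n$ are therefore bounded.

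Start from a subsequence attaining the upper limit in (4), and pass to a further one along which these coefficients converge. We may also assume that the law of $Z$ under $P^E$ converges, to some $\gamma'\le\gamma_j/(1-\varepsilon)$.

Clip the limiting polynomial below at $\delta$ and above at a large constant. Since $L\ge0$, the resulting bounded continuous function $\varphi\ge\delta$ satisfies $\limsup\|L-\varphi(Z)\|\le3\delta$. Integrating the inequality $L\log L\le L\log\varphi+L-\varphi+(L-\varphi)^2/\varphi$ gives

$$\limsup\mathrm{KL}(P^E\|\mu^n)\le\int\log\varphi\,d\gamma'+1-\int\varphi\,d\gamma+9\delta\le\mathrm{KL}(\gamma'\|\gamma)+9\delta,$$

where the last step is the variational formula for the divergence.

We have $\mathrm{KL}(\gamma'\|\gamma_j)\le\chi^2(\gamma'\|\gamma_j)\le2\varepsilon$. Also, the variance of $\log(d\gamma_j/d\gamma)$ under $\gamma_j$ is $\frac12(\|K_j^0\|_{\rm HS}^2+\|K_j\|_{\rm HS}^2)\le C$. Hence, by Cauchy–Schwarz,

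$$\mathrm{KL}(\gamma'\|\gamma)=\mathrm{KL}(\gamma'\|\gamma_j)+\int\log\frac{d\gamma_j}{d\gamma}\,d\gamma'\le\mathrm{KL}(\gamma_j\|\gamma)+C\sqrt\varepsilon ,$$

with $C$ independent of $j$. By data processing, $\mathrm{KL}(\gamma_j\|\gamma)$ increases to $J(K^0)+J(K)$. Combining this with (5) and letting $\delta,\varepsilon\to0$ proves (4). ∎

A snapshot thus carries a bounded amount of information, whereas its graph carries an amount of order $n$ when $a\ne b$. To describe how this information accumulates, define for $q\in[0,1]$

$$\Psi(q)=\tfrac12\sum_k\big[q\theta_k-\log(1+q\theta_k)\big],\qquad\Phi(q)=\sup_{r\ge0}\Big\{\frac{r(1+q)}2-\mathbb E\log\cosh(r+\sqrt r\zeta)\Big\}.$$

We first treat a Gaussian model. Let $\xi$ have density $h$ with respect to $\mathcal N(0,1)$ and be independent of $\zeta$. We write $\Psi_h(q)$ for the divergence of the law of $\sqrt q\,\xi+\sqrt{1-q}\,\zeta$ from $\mathcal N(0,1)$. Below, $\mathbb E_\tau$ averages over an independent copy $\tau$ of $\sigma$.

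**Lemma 2.** *Let $h_k$ be finitely many such densities, with $\log h_k$ bounded and Lipschitz. Given $\sigma$, let $g_{k\ell}\in\mathbb R^n$, $\ell\le m$, be independent with densities $h_k(\langle\sigma,g\rangle/\sqrt n)$ with respect to $\mathcal N(0,I_n)$. Then*

$$\frac1n\,\mathbb E\log\mathbb E_\tau\prod_{k,\ell}h_k\Big(\frac{\langle\tau,g_{k\ell}\rangle}{\sqrt n}\Big)\longrightarrow\sup_{q\in[0,1]}\Big\{\alpha\sum_k\Psi_{h_k}(q)-\Phi(q)\Big\}.$$

**Proof.** We use the following case of [15, Theorem 1], with the entropy of the tags removed from both sides. Let $\sigma$ have i.i.d. uniform signs. Draw $\alpha'n+o(n)$ standard Gaussian vectors $g$, and give each a tag $k$ from a finite set with probability $\pi_kh_k(\langle\sigma,g\rangle/\sqrt n)$, where $\sum_k\pi_kh_k\equiv1$. Then the normalized expected logarithm above, with each vector entering through the $h_k$ of its tag, tends to $\sup_q\{\alpha'\sum_k\pi_k\Psi_{h_k}(q)-\Phi(q)\}$.

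Take $\alpha'=\alpha/\delta$ and $\pi_k=\delta$ for the given densities, with $\delta$ small. Add a tag $0$ for the remaining probability. Then $h_0=1+O(\delta)$ and $\Psi_{h_0}=O(\delta^2)$. Given the tags and $\sigma$, the vectors are independent with the densities in the lemma.

One more vector with tag $k$ changes the expected logarithm by the expected divergence of its predictive law from $\mathcal N(0,I_n)$, which lies in $[0,\Psi_{h_k}(1)]$. Deleting the vectors tagged $0$ therefore costs $O(\delta n)$, and adjusting the other counts to $m$ costs $o(n)$. Letting $\delta\to0$ proves the lemma for i.i.d. signs.

For any prior on the signs, the expected logarithm equals $m\sum_k\Psi_{h_k}(1)-I(\sigma;g)$. Conditioning on $\sum_i\sigma_i$ thus changes it by at most $\log(n+1)$. With probability $1-o(1)$ we have $|\sum_i\sigma_i|\le n^{2/3}$. We can then couple $\sigma$ and $\tau$ to uniform balanced vectors by flipping at most $n^{2/3}$ signs in each.

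Write $g=g'+(\xi-\langle\sigma,g'\rangle/\sqrt n)\,\sigma/\sqrt n$, with $g'$ standard Gaussian and $\xi$ of density $h_k$. The matrix of the vectors $g'$ has expected norm $O(\sqrt n)$. By the Lipschitz condition, the largest change of $\sum_{k,\ell}\log h_k$ under such flips has expectation $O(n^{5/6})$. ∎

We can now state the main result.

**Theorem 1.** *Consider any local dynamics with noisy sensors. Let*

$$\alpha_*=\inf_{0<q\le1}\Phi(q)/\Psi(q),$$

*with $\alpha_*=\infty$ if $K=0$.*

*(a) $\displaystyle\lim_n\tfrac1nI(\sigma;Y)=\alpha\Psi(1)-\sup_{q\in[0,1]}\{\alpha\Psi(q)-\Phi(q)\}$.*

*(b) Weak recovery is possible if $\alpha>\alpha_*$. If $\alpha<\alpha_*$, every estimator has $\rho(\hat\sigma)\to0$ in probability, even if it knows the model.*

*(c) We have $0<\alpha_*\le1/\Theta$. If all $\theta_k\ge-1/2$, then $\alpha_*=1/\Theta=1/\sum_k\theta_k^2$.*

**Proof.** (a) Let $\mathcal D_m=\mathrm{KL}(\mathbb E_\sigma P_\sigma^{\otimes m}\|\bar P^{\otimes m})$, so that $I(\sigma;Y)=mI(\sigma;y^{(1)})-\mathcal D_m$. By Proposition 2, we must show that $\mathcal D_m/n$ tends to the supremum in (a).

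Fix $j$ and a level $M$. Let $L_k$ be the density of $\mathcal N(0,1+\vartheta_k)$ with respect to $\mathcal N(0,1)$, and let $h_k(z)$ be $L_k(\min(|z|,M))$, normalized to be a density. For balanced $\tau$, set

$$h_\tau(y)=\prod_kh_k(Z_\tau(f_k)),\qquad Q_\tau=h_\tau\bar P/z_n .$$

The normalizer $z_n$ does not depend on $\tau$, and $z_n\to1$ by Corollary 1. By Propositions 1 and 2,

$$\mathrm{KL}(P_\sigma\|Q_\sigma)\to\varepsilon_{j,M}:=\Psi(1)-\sum_k\mathbb E\log h_k(\sqrt{1+\vartheta_k}\,\zeta), \tag{6}$$

and $\lim_j\lim_M\varepsilon_{j,M}=0$. Put $F=\mathbb E\log\mathbb E_\tau\prod_\ell h_\tau(y^{(\ell)})$. Then

$$\mathcal D_m=\mathrm{KL}\big(\mathbb E_\sigma P_\sigma^{\otimes m}\,\big\|\,\mathbb E_\sigma Q_\sigma^{\otimes m}\big)+F-m\log z_n .$$

By convexity, the first term lies between $0$ and $m(\varepsilon_{j,M}+o(1))$.

In $F$, replace the snapshots one at a time by independent vectors $g_k\sim\mathcal N(0,I+\vartheta_k\sigma\sigma^\top/n)$, with $\langle\tau,g_k\rangle/\sqrt n$ in place of $Z_\tau(f_k)$. Each replacement compares two values of $\mathbb E\log\int h_\tau\,d\pi(\tau)$. Here the probability measure $\pi$ is built from the other snapshots, so given $\sigma$ it is independent of the one being replaced.

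The values of $h_\tau$ lie in a fixed compact subset of $(0,\infty)$, on which the logarithm is a uniform limit of polynomials. The $r$th moment of $\int h_\tau\,d\pi$ is an average of terms $\mathbb E[h_{\tau^1}\cdots h_{\tau^r}]$. By Corollary 1, these terms agree in the two models up to a uniform $o(1)$. Hence $F$ changes by $o(n)$ in total.

Next, change the density of $\langle\sigma,g_k\rangle/\sqrt n$ from $L_k$ to $h_k$. The two laws are within $O(e^{-cM^2})$ in total variation, and $|\log h_k|=O(M^2)$. A maximal coupling therefore changes $F$ by $O(mM^2e^{-cM^2})$. We have reached the model of Lemma 2.

As $M\to\infty$, the bound $h_k\le C(1+L_k)$ and dominated convergence give $\Psi_{h_k}(q)\to\frac12[q\vartheta_k-\log(1+q\vartheta_k)]$. The convergence is uniform in $q$, because these functions are nondecreasing and the limit is continuous. As $j\to\infty$, the sum over $k$ tends uniformly to $\Psi$. This proves (a).

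(b) Let $y^{(0)}$ be one more snapshot, and let $I_t=I(y^{(0)};y^{(1)},\dots,y^{(t)})$. This sequence is nondecreasing, and $\mathcal D_m=\sum_{t<m}I_t$.

Suppose that $\alpha<\alpha'<\alpha_*$, and let $m'=\lfloor\alpha'n\rfloor$. By (a), $(m'-m)I_m\le\mathcal D_{m'}=o(n)$, so $I_m\to0$. Given an estimator $\hat\sigma$, subtract its average entry to obtain $\tau$, which has the same overlap with $\sigma$.

If $K\ne0$, choose $j$ and $k$ with $\vartheta_k\ne0$, and evaluate $\cos Z_\tau(f_k)$ on $y^{(0)}$. By Pinsker's inequality, its mean changes by $o(1)$ if $y^{(0)}$ is made independent of $Y$. By Corollary 1, this says that

$$\mathbb E\Big[e^{-\|\tau\|^2/2n}\big(e^{-\vartheta_k\rho(\tau)^2/2}-1\big)\Big]\to0 .$$

The integrand has constant sign, so $\rho(\tau)\to0$ in probability.

If $K=0$, then $I(\sigma;Y)=o(n)$. An estimate independent of $\sigma$ has $|\rho|>\varepsilon$ with probability at most $2e^{-cn}$. By data processing, $\hat\sigma$ then has $|\rho|>\varepsilon$ with probability $o(1)$.

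Suppose now that $\alpha>\alpha_*$, so that $\liminf I_m\ge\lim\mathcal D_m/m>0$. Draw $\tau$ from the posterior given $Y$. The law of $y^{(0)}$ given $Y$ is the posterior average of $P_\tau$. Compare it with the posterior average of $Q_\tau$. Then (6), convexity and Jensen's inequality give

$$I_m\le\varepsilon_{j,M}+\log\mathbb E\,h_\tau(y^{(0)})+o(1).$$

If $\mathbb E|\rho(\tau)|\to0$ along a subsequence, then $\mathbb Eh_\tau(y^{(0)})\to1$ along it by Corollary 1. Since $\varepsilon_{j,M}$ can be made arbitrarily small, this is a contradiction. So $\tau$ solves Problem 1.

(c) Let $\mathsf q(r)=\mathbb E\tanh(r+\sqrt r\zeta)$. This is one minus the minimum mean-square error of a sign in Gaussian noise. It increases from $0$ to $1$, and $\mathsf q(r)\sim r$ as $r\to0$. The derivative of $\mathbb E\log\cosh(r+\sqrt r\zeta)$ is $(1+\mathsf q(r))/2$, so $\Phi(0)=0$ and $\Phi'(q)=\mathsf q^{-1}(q)/2$. Thus $\Phi(q)\sim q^2/4$ while $\Psi(q)\sim\Theta q^2/4$, which gives $\alpha_*\le1/\Theta$.

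A Gaussian change of measure, the bound $\operatorname{sech}u\ge e^{-u^2/2}$ and Jensen's inequality give

$$1-\mathsf q(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r\zeta)\ge e^{-r}.$$

Hence $2\Phi'(q)\ge-\log(1-q)\ge q/(1-q/2)$. On the other hand, $2\Psi'(q)=\sum_k\theta_k^2q/(1+q\theta_k)$. This is at most $Cq$, so $\alpha_*>0$. If all $\theta_k\ge-1/2$, it is at most $2\Theta\Phi'(q)$, so $\alpha_*\ge1/\Theta$. ∎

The estimator in this proof samples from a posterior. The next result reaches $1/\Theta$ efficiently and without knowledge of the model.

**Theorem 2.** *Consider any local dynamics, with or without* (N). *If $\alpha\Theta>1$, then Algorithm 1 solves Problem 1. Moreover, for some $c>0$, the vector it selects has $|\langle v,\sigma\rangle|\ge c\sqrt n$ with probability tending to one.*

**Proof.** Choose $j$ with $\alpha\Theta_j>1$, where $\Theta_j=\sum_k\vartheta_k^2$, and discard the $k$ with $\vartheta_k=0$. Choose $s$ with $(\alpha\Theta_j)^{-1}<s<(\alpha\Theta_j)^{-1/2}$, and set

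$$c_k=\frac{s\vartheta_k}{1+s\vartheta_k}<1,\qquad\kappa(y,y')=\sum_kc_kf_k(y)f_k(y').$$

We first analyze this kernel. Bounds on random quantities below hold with probability tending to one.

Let $U$ have the columns $(f_k(y_i^{(\ell)}))_i/\sqrt n$, indexed by $(k,\ell)$, and let $\Omega$ be diagonal with the corresponding entries $c_k$. Put $e=\sigma/\sqrt n$ and $z=U^\top e$, and let $P$ project onto $\{\mathbf 1,e\}^\perp$. The kernel matrix compressed to $\mathbf 1^\perp$ is $M=X\Omega X^\top$, where $X=ez^\top+PU$. By Proposition 1, the $k$th block of $z$ satisfies $\|z_k\|^2\to\alpha(1+\vartheta_k)$.

*Step 1: removing the dependence.* For each snapshot, draw $n$ i.i.d. cells from $\mu$, independently of the true cell counts of the two groups. In each group, change as few entries as possible, uniformly at random, to reach the true counts. The result is exchangeable within groups, so it has the law of the quantized snapshot. Let $\tilde U$ be built from the i.i.d. cells. It is independent of $z$, which depends only on the counts.

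By Proposition 1(a), a snapshot needs more than $n^{0.9}$ changes with probability $O(n^{-1.6})$, so we may assume that none does. Condition on all the counts. For each $k$, the columns of $P(U-\tilde U)$ are then independent, with squared norm $O(n^{-0.1})$. They are exchangeable and sum to zero within each group, so their second-moment matrices have norm $O(n^{-1.1})$.

The matrix Chernoff bound [20] states that independent positive semidefinite $n\times n$ matrices $B_\ell$ of norm at most $r$ satisfy $\mathbb E\|\sum B_\ell\|\le2\|\sum\mathbb EB_\ell\|+r\log n$. It gives $\|P(U-\tilde U)\|\to0$, so we may replace $U$ by $\tilde U$ in $X$.

*Step 2: passing to Gaussian entries.* Condition on $z$, and consider

$$\mathcal L(t)=\begin{pmatrix}tI&X\\X^\top&\Omega^{-1}\end{pmatrix}.$$

We use the spectrum universality theorem of [21] in the following form. Suppose a symmetric matrix of size $O(n)$ is a deterministic matrix plus a sum $H$ of independent centered matrices of norm $O(n^{-1/2})$. Suppose also that $\|\mathbb EH^2\|=O(1)$ and $\mathbb E\langle u,Hu'\rangle^2=O(1/n)$ for unit vectors $u,u'$. Then its spectrum is within Hausdorff distance $o(1)$ of that of the Gaussian matrix with the same mean and covariance.

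This applies to $\mathcal L(t)$, with one summand for each pair $(i,\ell)$. The Gaussian version replaces $\tilde U$ by a matrix with i.i.d. $\mathcal N(0,1/n)$ entries. In particular, $\|X\|=O(1)$.

Block elimination then shows that the least singular value of $\mathcal L(t)$ is within constant factors of $\min(1,\operatorname{dist}(t,\operatorname{spec}M))$. Letting $t$ range over a fine finite grid, we see that the replacement changes $\lambda_{\max}(M)$ by $o(1)$. The same argument, with $z=0$, applies to the compression $M_\perp$ of $M$ to $\{\mathbf 1,e\}^\perp$.

*Step 3: an outlying eigenvalue.* In the Gaussian model, $M_\perp=\Gamma\Omega\Gamma^\top$, where $\Gamma$ has $n-2$ rows and i.i.d. $\mathcal N(0,1/n)$ entries. Let

$$\lambda(u)=\frac1u+\alpha\sum_k\frac{c_k}{1-c_ku}.$$

Suppose that $u>0$, that all $c_ku<1$, and that $\lambda'<0$ on $(0,u]$. The Marchenko–Pastur law for weights of either sign, and the absence of eigenvalues outside its support [22, Section 2], give for some $\delta>0$

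$$\lambda_{\max}(M_\perp)\le\lambda(u)-\delta,\qquad n^{-1}\operatorname{tr}(\lambda(u)-M_\perp)^{-1}\to u. \tag{7}$$

The Schur complement of $\lambda(u)-M$ in the direction $e$ is

$$\lambda(u)-z^\top\big[\Omega+\Omega\Gamma^\top(\lambda(u)-M_\perp)^{-1}\Gamma\Omega\big]z .$$

By rotation invariance, we may assume that each $z_k$ is supported on one coordinate. Let $\Gamma_1$ hold the corresponding columns of $\Gamma$, and let $M'$ be $M_\perp$ without these columns. Then (7) also holds for $M'$, which is independent of $\Gamma_1$. So $\Gamma_1^\top(\lambda(u)-M')^{-1}\Gamma_1\to uI$.

By Woodbury's identity, the relevant block of the bracket is

$$\big(\operatorname{diag}(c_k^{-1})-\Gamma_1^\top(\lambda(u)-M')^{-1}\Gamma_1\big)^{-1}\longrightarrow\operatorname{diag}\Big(\frac{c_k}{1-c_ku}\Big).$$

The Schur complement therefore tends to

$$\frac1u-\alpha\sum_k\frac{\vartheta_kc_k}{1-c_ku}. \tag{8}$$

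On $(0,1]$ we have $u^2\lambda'(u)\le-1+\alpha s^2\Theta_j<0$, so we may take $u=1$. There (8) equals $1-\alpha s\Theta_j<0$, and hence $\lambda_{\max}(M)>\lambda(1)$.

By Steps 1 and 2, the true matrices satisfy $\lambda_{\max}(M)\ge\lambda_{\max}(M_\perp)+\delta/2$. Any unit $v\perp\mathbf 1$ has $v^\top Mv\le\lambda_{\max}(M_\perp)+4\|M\||\langle v,e\rangle|$. So the top eigenvector has $|\langle v,e\rangle|\ge c$.

Steps 1 and 2 also bound the norms of the centered data matrices of the cell indicators. A small change in the values of $\kappa$ thus preserves a positive gap. The conclusion therefore holds for some fixed kernel in the algorithm's list.

*Step 4: selection and rounding.* By symmetry, for every unit $v\perp\mathbf 1$ and a fresh snapshot,

$$\mathbb E\Big(\sum_iv_i1_A(y_i)\Big)^2=a_A+b_A\langle v,e\rangle^2 .$$

The $b_A$ are uniformly bounded, and $b_A\to\mathsf v(f)-\|f\|^2$ for $f=1_A-\mu(A)$. Since $K_j\ne0$, polarization shows that this limit is nonzero for some union of cells $A$.

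The fourth moment of $\sum_iv_i1_A(y_i)$ is uniformly bounded. For the component of $v$ along $e$, this is Proposition 1(a). For the rest, condition on the counts and compare sampling without replacement to sampling with replacement [23].

By Chebyshev's inequality, all $O(\log^2n)$ held-out averages are within $n^{-1/8}$ of their means. The score of $v_s$ is thus $\langle v_s,e\rangle^2\max_u|b_{A_u}|+o(1)$, uniformly in $s$. So the selected vector has $|\langle v,e\rangle|\ge c/2$.

Finally, let $B=4/c$, and let $[\cdot]_B$ denote clipping to $[-B,B]$. Then

$$\Big|\int_{-B}^B\frac1n\sum_i\sigma_i\operatorname{sign}(\sqrt nv_i-t)\,dt\Big|=\frac2n\Big|\sum_i\sigma_i[\sqrt nv_i]_B\Big|\ge2\Big(\frac c2-\frac1B\Big)=\frac c2 .$$

The normal density is bounded below on $[-B,B]$, so $\liminf\mathbb E|\rho(\hat\sigma)|>0$. ∎

The same proof locates the threshold of the sample covariance when the readings take finitely many real values. Let $f$ be the standardized reading and $\theta_{\rm lin}=\mathsf v(f)-1$. In the notation of [11], $\theta_{\rm lin}$ is the limit of $\frac n2(c_1-c_2)/(c_3-c_1)$. Use this one feature with weight $1$. As $u\uparrow(1+\sqrt\alpha)^{-1}$, which corresponds to the spectral edge, (8) tends to $(1+\sqrt\alpha)(1-\sqrt\alpha\,\theta_{\rm lin})$.

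If $\sqrt\alpha\,\theta_{\rm lin}>1$, the top eigenvector on $\mathbf 1^\perp$ is therefore informative. If $\sqrt\alpha\,\theta_{\rm lin}<1$, run Steps 2 and 3 for $M+\varepsilon ee^\top$ with $\varepsilon$ small. The Schur complement stays positive, so $\lambda_{\max}(M+\varepsilon ee^\top)\le\lambda_{\max}(M)+o(1)$. This forces $\langle v,e\rangle\to0$.

## 4. Examples

**Voter dynamics.** Each node starts with one of $\omega$ opinions, chosen uniformly. Each non-isolated node then adopts the initial opinion of a random neighbor. With probability $\varepsilon\in(0,1)$, the sensor reports a uniform opinion instead.

In (1), the second sum vanishes by symmetry. On $\mathcal T_1$ the two endpoints copy different nodes. On $\mathcal T_2$ each copies the middle node, independently, with probability $(1-e^{-d})/d$. Hence $K=\theta I$ on a space of dimension $\omega-1$, and

$$\theta=\Big((1-\varepsilon)(1-e^{-d})\,\frac{a-b}{a+b}\Big)^2,\qquad\alpha_*=\frac1{(\omega-1)\theta^2}.$$

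This limit is finite whenever $a\ne b$, even when one observed graph is useless. Under any numerical coding of the opinions, the sample covariance has threshold $1/\theta^2$. It thus needs $\omega-1$ times as many snapshots as Algorithm 1.

**Linear filters on a network that persists.** Suppose that each graph carries $p$ independent signals before it is redrawn, and treat them as one snapshot in $\mathbb R^p$. The inputs are uniform on $[-1,1]$. The filter consists of $R$ rounds of averaging over a node and its neighbors. The noise is i.i.d. centered Gaussian, and $a>b$.

For nonempty $S\subseteq\{1,\dots,p\}$, let $f_S$ be the product of the signs of the coordinates in $S$. These features are orthonormal and have mean zero on every tree. Let $\varrho_r$ be the correlation of the signs of one signal at the two ends of $\mathcal T_r$, given the tree. The filter has nonnegative entries, so Harris's inequality gives $\varrho_r\ge0$. Moreover $\varrho=\mathbb E\varrho_1>0$, since both expected signs increase strictly with $w_0$.

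By (1) and Jensen's inequality, $\langle f_S,Kf_S\rangle=\sum_{r=1}^{2R}\beta^r\,\mathbb E\varrho_r^{|S|}\ge\beta\varrho^{|S|}$. Therefore

$$\Theta\ge\beta^2\big((1+\varrho^2)^p-1\big).$$

The total number of signals per node at the algorithm's threshold, $p/\Theta$, thus falls exponentially in $p$. The linear features contribute only $p\,\theta_{\rm lin}^2$ to $\Theta$, so this gain is nonlinear even though the filter is linear.

**Why the assumptions are needed.** Without noise, Proposition 2 can fail. Take the filter $I-L/2$, where $L$ is the Laplacian, and inputs with a density. The two ends of an isolated edge receive equal values. Almost surely, all other ties come from the few four-cycles. One snapshot then exposes order $n$ edges.

Some lower bound on the eigenvalues is also needed for $\alpha_*=1/\Theta$. Let $b=0$. Give the two ends of each isolated edge the states $+1$ and $-1$ in random order, and give all other nodes the state $0$. Then $\sum_i\sigma_ix_i=0$. As the replacement noise tends to zero, one eigenvalue tends to $-1$, while $\Theta$ stays bounded. Since $\Phi(1)\le\log2$, eventually $\alpha_*\le(\log2)/\Psi(1)<1/\Theta$. This parallels the gap found for negative spikes in [16].

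## 5. Discussion

Blind community detection on sparse time-varying networks has a detectability limit of its own, measured in snapshots per node. The graph model, the dynamics and the sensors enter it only through the spectrum of $K$. This quantifies the trade-off raised in [11]. Hiding the edges reduces each graph to a bounded amount of information, but linearly many snapshots suffice whenever $K\ne0$. Extracting that information generally requires nonlinear features of the readings.

Our proofs cover two groups of exactly equal size, bounded average degree and dynamics of fixed radius. They do not address more groups, graphs that are correlated in time, or exact recovery. It also remains open whether any efficient method succeeds for $\alpha_*<\alpha<1/\Theta$ when that interval is nonempty.
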